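# Monotone Kolmogorov Networks of Fixed Size Cannot Approximate All Small Lipschitz Perturbations of x + y

Claude

*Autonomous unpublished manuscript*

## Abstract

ActNet is a neural architecture derived from the Kolmogorov Superposition Theorem (KST), and it is a universal approximator at fixed depth and width. We ask whether this guarantee survives for increasing targets when all weights are nonnegative and all activations are nondecreasing. It does not, already in two variables and arbitrarily close to a linear function. For every $0<\delta\le 1/2$ we construct a $\delta$-Lipschitz function $w$ on the unit square with the following property. Any such network of depth $L$ and width $m$ that approximates $x+y+w(x,y)$ uniformly within $\varepsilon$ satisfies $m^2\log(m/\delta)\gtrsim\log^{(L)}(1/\varepsilon)$, where $\log^{(L)}$ is the $L$-fold logarithm. The activations may depend on the target and may be discontinuous. We also show that width $(1/\varepsilon)^{1+o(1)}$ is necessary and sufficient for this class of targets at depth two. At depth eight, polylogarithmic width suffices in every fixed dimension, for Lipschitz targets whose partial derivatives are bounded below by a positive constant.

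## 1 Introduction

The KST writes every continuous function on a cube using a number of additions and univariate functions that depends only on the dimension (Kolmogorov, 1957). Guilhoto & Perdikaris (2024) used the version of Laczkovich (2021) to design ActNet. They proved that two ActLayers of width $O(d)$ approximate every continuous function of $d$ variables on a compact set. Higher accuracy calls for richer activations, but never for more neurons.

In Laczkovich's theorem the weights are positive and the inner functions are increasing. A footnote in Section 3.1 of the ActNet paper reports that an early design imposed these constraints, and raises the possibility that they reduced its expressive power. A network that obeys them everywhere computes a nondecreasing function, and such constraints are used to certify monotonicity in Kolmogorov–Arnold Networks (KANs) (Polo-Molina et al., 2024). The natural question is therefore whether a constrained network of fixed size can approximate every *increasing* target.

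One might expect a positive answer at least for well-conditioned targets, whose partial derivatives all lie between $0.99$ and $1.01$. We show that the answer is negative even for them. Our contributions are the following.

- **No fixed size suffices.** We construct a small Lipschitz perturbation of $x+y$ that lies at positive uniform distance from the monotone networks of each fixed depth and width, with an explicit bound (Theorem 3.2). A Baire-generic $C^1$ function of $d\ge2$ variables with positive partial derivatives is also at positive distance from each of these classes (Corollary 3.3).
- **Two layers converge slowly.** For Lipschitz perturbations of $x+y$, the worst-case error of two monotone layers of width $m$ is $1/m$, up to a logarithmic factor (Theorem 3.4).
- **Eight layers converge quickly.** For Lipschitz targets with partial derivatives bounded below by a positive constant, eight monotone layers reach error $\varepsilon$ with width $O(\log^{6d+3}(1/\varepsilon))$ (Theorem 3.5).

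## 2 Superposition Theorems Under Monotonicity Constraints

Table 1 compares our bounds with the closest earlier ones. Each entry counts neurons or gates, and does not count the parameters inside an activation.

*Table 1: Network size at uniform error $\varepsilon$. All rows but the first concern monotone networks.*

| Source | Targets | Guarantee |
|---|---|---|
| Guilhoto & Perdikaris (2024) | continuous | depth 2 and width $O(d)$ suffice |
| Mikulincer & Reichman (2022) | monotone, Lipschitz | depth 4 and $O_d(\varepsilon^{-d})$ threshold neurons suffice |
| Method of Hrubeš & Pudlák (2018) | monotone, Lipschitz | polylogarithmic size suffices, with growing depth |
| Theorem 3.2 | $x+y+w$, with $w$ Lipschitz and small | depth $L$ needs width $(\log^{(L)}(1/\varepsilon))^{1/2-o(1)}$ |
| Theorem 3.4 | the same class | depth 2 has optimal width $(1/\varepsilon)^{1+o(1)}$ |
| Theorem 3.5 | partial derivatives in $[\alpha,1]$, $\alpha>0$ | depth 8 and polylogarithmic width suffice |

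**Monotone Networks And Circuits.** Universality of monotone networks of growing size goes back to Sill (1997) and Daniels & Velikova (2010). Mikulincer & Reichman (2022) obtained it at depth four with threshold activations, and proved size lower bounds for those activations.

Arbitrary monotone gates are much more powerful (Rosenbloom, 1997). The lower bounds of Pudlák (1997) and Haken & Cook (1999) do allow such gates. However, they concern Boolean inputs and grow with the number of variables, so they give only constants in a fixed dimension.

The closest work is that of Hrubeš & Pudlák (2018). In a circuit with $n$ Boolean inputs, they replace $k$-ary monotone gates by unary monotone gates and additions, at the cost of a factor $O(n^{k-1})$ in size. Theorem 3.2 shows that a single bivariate gate on a large grid has no replacement of bounded size in general, even when it is nearly an addition.

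**Vitushkin-Type Obstructions Without Smooth Activations.** Vitushkin's impossibility theorems assume that the functions being composed are smooth (Vitushkin, 1954; 1964). Guilhoto & Perdikaris suggest three ways around them: approximation in place of equality, inner functions adapted to the target, and greater depth. Our lower bound allows all three and assumes no smoothness. Monotonicity supplies the regularity that the proof needs, because the increments of nondecreasing summands cannot cancel.

## 3 Monotone ActNets

### 3.1 Theoretical Motivation

A single subtraction is enough to restore universality. The proof of Theorem 3.3 of Guilhoto & Perdikaris approximates any continuous target by

$$\sum_{i=1}^m g\Big(\sum_{j=1}^d\lambda_{ij}\phi_i(x_j)\Big).$$

Here we may keep Laczkovich's positive $\lambda_{ij}$ and increasing $\phi_i$, and take $g$ to be a polynomial. For large $M$, both $g(t)+Mt$ and $Mt$ are increasing on the relevant interval. Every continuous target is thus approximated by the difference of two monotone networks of depth two and width $O(d)$.

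Our question is whether that last subtraction can be traded for a bounded amount of extra depth and width when the target is increasing. Accordingly, the constraints below apply to the whole network, including any input and output projections.

### 3.2 Formulation

**Definition 3.1.** A *monotone network* of depth $L$ and width $m$ on $[0,1]^d$ is given by $h^0(\mathbf x)=\mathbf x$ and

$$h^\ell_i=\sum_l\phi^\ell_{il}\big(h^{\ell-1}_l\big),\qquad \ell=1,\dots,L.$$

Every $\phi^\ell_{il}:\mathbb R\to\mathbb R$ is nondecreasing, each hidden layer has at most $m$ entries, and the output $h^L$ is a scalar. We write $\mathcal N(L,m)$ for the set of outputs, and always assume $m\ge2$.

An ActLayer is the special case $\phi_{il}=\lambda_{il}\phi_i$. We call it *constrained* if $\lambda_{il}\ge0$ and each $\phi_i$ is nondecreasing. Biases and nonnegative linear projections are also covered by Definition 3.1, so our lower bounds hold for constrained ActNets with any basis of any size.

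Conversely, each layer of a monotone network is a composition of two constrained ActLayers. The first has one output per edge, and the second adds these outputs.

For $0<\delta\le1/2$, let $W_\delta$ be the set of functions on $[0,1]^2$ that vanish on the boundary and are $\delta$-Lipschitz for the maximum norm. For $w\in W_\delta$, put

$$f_w(x,y)=x+y+w(x,y).$$

Both partial derivatives of $f_w$ lie in $[1-\delta,1+\delta]$ almost everywhere. The worst-case error over these targets is

$$E_\delta(L,m)=\sup_{w\in W_\delta}\ \inf_{F\in\mathcal N(L,m)}\|f_w-F\|_\infty .$$

### 3.3 Non-Universality

Our main result is proved in Appendix B.

**Theorem 3.2.** *For every $0<\delta\le1/2$ there is a function $w\in W_\delta$ such that, for all $L\ge1$, $m\ge2$ and $F\in\mathcal N(L,m)$,*

$$\|f_w-F\|_\infty\ \ge\ \frac{1}{\exp^{(L)}\big(500\,m^2\log(13m/\delta)\big)} .$$

In particular, error $\varepsilon$ requires $L\ge\log^*(1/\varepsilon)-\log^*(m/\delta)-O(1)$. The function $f_w$ is not a finite superposition of nondecreasing univariate functions and addition, nor a uniform limit of such superpositions of bounded size. Fixing the extra variables gives the same bound for $x_1+\dots+x_d+w(x_1,x_2)$ in any dimension $d\ge2$.

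The proof removes one layer at a time. Each summand $u=\phi(a_1+\dots+a_m)$ of the output is nearly Lipschitz, since its increments are dominated by those of the output. At most scales and values, $\phi^{-1}$ is either nearly linear or strongly singular.

- In the linear case, $\phi$ can be replaced by an affine function.
- In the singular case, the $a_l$ barely change along many level curves of $u$. This forces $u$ to be close to a function of a single $a_l$ on a smaller square.

We place rescaled copies of a hard target at many scales. On one of the copies, every summand simplifies at once, and we obtain a shallower network for the original target.

### 3.4 Other Consequences of the Lower Bound

The obstruction persists in integral norms, and it is typical among $C^1$ targets. Both statements are proved in Appendix C.

**Corollary 3.3.**

*(a) Let $w\in W_\delta$, and let $D$ be the uniform distance from $f_w$ to $\mathcal N(L,m)$. Then $\|f_w-F\|_{L^1}\ge D^3/576$ for all $F\in\mathcal N(L,m)$.*

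*(b) Let $d\ge2$, and let $U\subset C^1([0,1]^d)$ be the open set of functions whose partial derivatives are all positive. The functions that have positive uniform distance from every $\mathcal N(L,m)$ form a dense $G_\delta$ subset of $U$.*

### 3.5 Approximation With Growing Width

We next consider the depth used in ActNet's universality theorem. The proof is in Appendix D.

**Theorem 3.4.** *For $0<\delta\le1/2$ there is $c_\delta>0$ such that, for all $m\ge2$,*

$$\frac{c_\delta}{m\log m}\le E_\delta(2,m)\le\frac2m .$$

A few more layers reduce the required width exponentially, and the number of layers does not depend on the dimension. The proof is in Appendix E.

**Theorem 3.5.** *Let $0<\alpha\le1$, and let $f:[0,1]^d\to\mathbb R$ satisfy*

$$\alpha\sum_i(q_i-p_i)\le f(q)-f(p)\le\sum_i(q_i-p_i)\qquad\text{whenever }p\le q .$$

*For every $0<\varepsilon\le1/2$ there is a monotone network $F$ of depth $8$ and width at most $C_{d,\alpha}\log^{6d+3}(1/\varepsilon)$ with $\|f-F\|_\infty\le\varepsilon$. Its activations can be taken continuous and piecewise linear.*

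By Section 3.2, sixteen constrained ActLayers of polylogarithmic width achieve the same error.

## 4 Conclusion

**Summary.** ActNet's fixed-size universality cannot be strengthened to hold under monotonicity constraints, even for targets in the plane that are Lipschitz-close to $x+y$. For these targets, the necessary width is nearly $1/\varepsilon$ at depth two, at most polylogarithmic at depth eight, and unbounded at every fixed depth.

**Limitations.** Beyond depth two our bounds do not match: at depth eight, an iterated logarithm stands against a power of the logarithm. Theorem 3.2 is a statement about arbitrarily high accuracy, and its numerical value is negligible for networks of practical size. Theorem 3.5 controls the number of neurons, while its activations have many linear pieces.

**Future Work.** It remains to determine the optimal width at each depth. It would also be interesting to know whether smoothness beyond $C^1$, together with positive partial derivatives, permits monotone networks of bounded size.

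## References

- H. Daniels and M. Velikova. Monotone and partially monotone neural networks. *IEEE Trans. Neural Networks*, 2010.
- J. R. Dorronsoro. A characterization of potential spaces. *Proc. Amer. Math. Soc.*, 1985.
- L. F. Guilhoto and P. Perdikaris. Deep learning alternatives of the Kolmogorov superposition theorem. arXiv:2410.01990, 2024.
- A. Haken and S. A. Cook. An exponential lower bound for the size of monotone real circuits. *J. Comput. System Sci.*, 1999.
- P. Hrubeš and P. Pudlák. A note on monotone real circuits. *Inform. Process. Lett.*, 2018. ECCC TR17-048.
- A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR*, 1957.
- M. Laczkovich. A superposition theorem of Kolmogorov type for bounded continuous functions. arXiv:2104.13696, 2021.
- D. Mikulincer and D. Reichman. Size and depth of monotone neural networks: interpolation and approximation. arXiv:2207.05275, 2022.
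- A. Polo-Molina, D. Alfaya and J. Portela. MonoKAN: Certified monotonic Kolmogorov-Arnold network. arXiv:2409.11078, 2024.
- P. Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *J. Symbolic Logic*, 1997.
- A. Rosenbloom. Monotone real circuits are more powerful than monotone Boolean circuits. *Inform. Process. Lett.*, 1997.
- J. Sill. Monotonic networks. *Advances in Neural Information Processing Systems*, 1997.
- A. G. Vitushkin. On Hilbert's thirteenth problem. *Dokl. Akad. Nauk SSSR*, 1954.
- A. G. Vitushkin. A proof of the existence of analytic functions of several variables not representable by linear superpositions of continuously differentiable functions of fewer variables. *Dokl. Akad. Nauk SSSR*, 1964.

# Appendix

## A Mathematical Notation

| Symbol or term | Meaning |
|---|---|
| $p\le q$, $p\wedge q$, $p\vee q$ | coordinatewise order, minimum and maximum |
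| $\Vert p\Vert$ | maximum norm |
| $\mathbf 1$ | the vector $(1,1)$ |
| $\exp^{(L)}$, $\log^{(L)}$ | $L$-fold iterates of the exponential and the natural logarithm |
| $\log^* t$ | number of logarithms needed to bring $t$ to at most $1$ |
| $\operatorname{osc}_Q u$ | $\max_Q u-\min_Q u$ |
| square | a closed square with sides parallel to the axes |
| copy of $w$ on $p_0+[0,r]^2$ | the function $r\,w((p-p_0)/r)$, extended by zero |

We use two elementary observations.

**Gluing.** A sum of copies of members of $W_\delta$, on subsquares of $[0,1]^2$ with disjoint interiors, belongs to $W_\delta$. This remains true after adding a member of $W_\delta$ that is constant on each of these squares.

**Regularization.** Let $f$ be Lipschitz, and let a monotone network approximate it within $\varepsilon$ on a uniform grid containing the corners of the cube. Each activation receives finitely many arguments from this grid. Replace it by its nondecreasing piecewise linear interpolant at those arguments. The network is unchanged on the grid.

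Every point of the cube lies between two opposite corners of a grid cell. By monotonicity, the new error on the whole cube is therefore at most $\varepsilon$ plus the largest oscillation of $f$ on a cell.

Thus the distance from $f$ to $\mathcal N(L,m)$ does not change if we require continuous activations. By adding a small multiple of the identity, we may also require the last-layer activations to be increasing homeomorphisms of $\mathbb R$.

## B Proof of Theorem 3.2

### B.1 A Dichotomy for Increasing Functions

The first lemma is in the spirit of quantitative differentiation (Dorronsoro, 1985), but it assumes no bound on the function or on its inverse.

Fix integers $K,n\ge2$ and a strictly increasing $G:[0,3]\to\mathbb R$. The intervals of *generation* $j$ are the intervals $[iK^{-j},(i+1)K^{-j}]\subset[0,3]$ with $i$ an integer. Each has $K$ *children* in generation $j+1$. For an interval $B=[b,b']$ of generation at most $n$, put

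$$\rho(B)=\frac{G(b')-G(b)}{b'-b},\qquad \mu(B)=\min\{\rho(I): I\subset B\text{ of generation }n\}.$$

We call an interval $B$ of generation less than $n$

- *linear* if $|\rho(J)/\rho(B)-1|\le1/K$ for all its children $J$;
- *singular* if $\mu(J)\le\rho(J)/K$ for all its children $J$;
- *exceptional* if it is neither.

**Lemma B.1.** *The lengths of the exceptional intervals of generations $0,\dots,n-1$ add up to at most $6K^6$.*

*Proof.* Let $\theta(B)=\mu(B)/\rho(B)\in(0,1]$ and $\Delta(B)=\operatorname{avg}_J\theta(J)-\theta(B)$, where the average is over the children of $B$. The sum of $|B|\Delta(B)$ over generations $0,\dots,n-1$ telescopes, and is at most $3$.

The numbers $z_J=\rho(J)/\rho(B)$ lie in $(0,K]$ and have average $1$. Since $\mu(J)\ge\mu(B)$,

$$\Delta(B)\ge\theta(B)\Big(\operatorname{avg}_J\frac1{z_J}-1\Big)=\theta(B)\operatorname{avg}_J\frac{(z_J-1)^2}{z_J}\ge0 .$$

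Suppose $B$ is exceptional. It is not singular, so $\operatorname{avg}_J\theta(J)>K^{-2}$. If $\theta(B)\le K^{-2}/2$, this gives $\Delta(B)\ge K^{-2}/2$. Otherwise we use that $B$ is not linear, which makes the last average in the display at least $K^{-4}$. In both cases $\Delta(B)\ge K^{-6}/2$, and the lemma follows. ∎

### B.2 A Single Neuron on a Small Square

Let $R>20m$ and $n\ge2$ be integers, and set

$$K=R^2,\qquad r_j=K^{-j}/R,\qquad \lambda_j=r_j/R=K^{-j-1},\qquad \sigma=K^{-n}/10 .$$

Let $u:[0,1]^2\to[0,3]$ and $a_1,\dots,a_m:[0,1]^2\to\mathbb R$ be continuous and nondecreasing. Assume that, for a strictly increasing $G$,

$$a_1+\dots+a_m=G(u)\qquad\text{and}\qquad |u(p)-u(q)|\le3\|p-q\|+2\sigma\quad\text{for all }p,q. \tag{1}$$

Call a function *shallow* if it has the form $\sum_l\psi_l(a_l)$ with all $\psi_l$ nondecreasing.

**Lemma B.2.** *Let $Q\subset[0,1]^2$ be a square of side $r_j$ with $j<n$. Let $I$ be an interval of generation $n$, with midpoint $t$. If $p,q\in Q$ and $u(p)=u(q)=t$, then $|a_l(p)-a_l(q)|\le10r_j\rho(I)$ for every $l$.*

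*Proof.* The number $M=r_j/\sigma$ is an integer. Divide the segment from $p$ to $q$ into equal steps $z_0=p,\dots,z_M=q$, each of length at most $\sigma$.

Let $\pi$ be the coordinatewise projection onto $Q$, which is nondecreasing and $1$-Lipschitz. The continuous function $s\mapsto u(\pi(z_i+s\mathbf 1))$ takes every value in $u(Q)$. So we can choose $s_i$ such that $p_i=\pi(z_i+s_i\mathbf 1)$ satisfies $u(p_i)=t$, with $s_0=s_M=0$.

Suppose $s_i\le s_{i+1}$; the other case is symmetric. Then $p_i\le p_{i+1}+\sigma\mathbf 1$. Hence $p^+=p_i\vee p_{i+1}$ is within $\sigma$ of $p_{i+1}$, and $p^-=p_i\wedge p_{i+1}$ is within $\sigma$ of $p_i$. By (1), $|u(p^\pm)-t|\le5\sigma$, so $u(p^\pm)\in I$. All the $a_l$ are nondecreasing, and therefore

$$|a_l(p_i)-a_l(p_{i+1})|\le a_l(p^+)-a_l(p^-)\le G(u(p^+))-G(u(p^-))\le10\sigma\rho(I).$$

Summing over the $M$ steps proves the claim. ∎

**Lemma B.3.** *Let $Q\subset[0,1]^2$ be a square of side $r_j$ with $j<n$. Suppose $u(Q)$ lies in a linear or singular interval $B$ of generation $j$. Then there is a family $\mathcal V$ of at most $2m$ shallow functions with the following property. Every square $S\subset Q$ with $\operatorname{osc}_S u\ge2\lambda_j$ contains a point at which $|u-v|\le2\lambda_j$ for some $v\in\mathcal V$.*

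*Proof.* Write $\lambda=\lambda_j$, which is the length of a child of $B$.

*Linear case.* Let $b$ be the left endpoint of $B$. The function $t\mapsto b+(G(t)-G(b))/\rho(B)$ is within $|B|/K=\lambda$ of $t$ at the endpoints of all children. By monotonicity, it is within $2\lambda$ of $t$ throughout $B$. So the shallow function

$$v=b+\frac{a_1+\dots+a_m-G(b)}{\rho(B)}$$

is within $2\lambda$ of $u$ on all of $Q$.

*Singular case.* For $c\in a_l(Q)$ define

$$\psi_l^-(c)=\min\{u(p):p\in Q,\ a_l(p)\ge c\},\qquad \psi_l^+(c)=\max\{u(p):p\in Q,\ a_l(p)\le c\},$$

and extend these nondecreasing functions to $\mathbb R$ by constants. Let $\mathcal V$ consist of the functions $\psi_l^\pm(a_l)$. On $Q$ we have $\psi_l^-(a_l)\le u\le\psi_l^+(a_l)$.

If $\operatorname{osc}_Su\ge2\lambda$, then the interval $u(S)$ contains a child $J=[t^-,t^+]$ of $B$. Put $g=G(t^+)-G(t^-)=\lambda\rho(J)$. Let $t$ be the midpoint of a generation-$n$ subinterval of $J$ that attains $\mu(J)$.

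By Lemma B.2, each $a_l$ oscillates on the nonempty level set $\Gamma=Q\cap\{u=t\}$ by at most

$$10r_j\rho(J)/K=10g/R<g/(2m).$$

Let $c_l$ and $c_l'$ be the maximum and minimum of $a_l$ on $\Gamma$. Since $\sum_la_l=G(t)$ on $\Gamma$,

$$\sum_lc_l<G(t)+g/2,\qquad \sum_lc_l'>G(t)-g/2 .$$

Suppose first that $G(t^+)\ge G(t)+g/2$. Choose $q\in S$ with $u(q)=t^+$. Then $\sum_la_l(q)=G(t^+)$, so $a_l(q)>c_l$ for some $l$. Every $p\in Q$ with $u(p)\le t$ lies below a point of $\Gamma$, found on the segment from $p$ to the top corner of $Q$. Such a point $p$ therefore has $a_l(p)\le c_l$. It follows that

$$t<\psi_l^-(a_l(q))\le u(q)=t^+ .$$

Otherwise $G(t^-)<G(t)-g/2$. Choose $q\in S$ with $u(q)=t^-$, so that $a_l(q)<c_l'$ for some $l$. Every $p\in Q$ with $u(p)\ge t$ lies above a point of $\Gamma$, and so has $a_l(p)\ge c'_l$. Hence

$$t^-=u(q)\le\psi_l^+(a_l(q))<t .$$

In both cases $q$ is the required point. ∎

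### B.3 Removing a Layer

**Proposition B.4.** *Let $L,m\ge2$ and $k\ge3$ be integers. If $E_\delta(L-1,m)>11m/k$, then $E_\delta(L,m)\ge\exp(-k^{105m^2})$.*

*Proof.* Choose $w\in W_\delta$ such that $f_w$ has distance greater than $11m/k$ from $\mathcal N(L-1,m)$. Set

$$D=2m^2,\qquad R=2k^{3D+1},\qquad n=R^{14}+1,$$

and define $K,r_j,\lambda_j,\sigma$ as in Section B.2. Then $R>20m$ and $\sigma\ge\exp(-R^{15})\ge\exp(-k^{105m^2})$. We construct $w^*\in W_\delta$ such that no member of $\mathcal N(L,m)$ is within $\sigma$ of $f_{w^*}$.

**Step 1: nested copies.** Divide any square into $k\times k$ equal closed cells. At the center of each cell, place a square whose side is $k^{-3}$ times that of the original. Call these the *marked subsquares* of the original square.

Let $Z$ be the union of the images under $w$ of the marked subsquares of $[0,1]^2$. It has measure at most $\delta/k$. Define

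$$\vartheta(t)=\int_0^t 1_{\mathbb R\setminus Z}(s)\,ds .$$

Then $\vartheta\circ w$ lies in $W_\delta$, is constant on each marked subsquare, and is within $\delta/k$ of $w$.

Put $w_0=w$. Let $w_{i+1}$ be $\vartheta\circ w$ plus a copy of $w_i$ on each marked subsquare. By gluing, $w_i\in W_\delta$. Moreover,

$$\|w_i-w\|_\infty\le\delta/k+\delta/k^3\le1/k . \tag{2}$$

**Step 2: diagonal chains.** For $1\le j<n$, let *chain $j$* consist of the squares

$$(2^{-j}+ir_j,\ ir_j)+[0,r_j]^2,\qquad 0\le i<1/(2r_j).$$

The top corner of each square is the bottom corner of the next. Chain $j$ lies in $[0,1]^2$, inside the strip $|x-y-2^{-j}|\le r_j$. Since $r_j\le2^{-j}/4$, different chains are disjoint.

Let $w^*$ be the sum of copies of $w_D$ on all squares of all chains. Write $f=f_{w^*}$, which is $3$-Lipschitz.

**Step 3: the summands are nearly Lipschitz.** Suppose that $\|f-F\|_\infty<\sigma$ for some $F\in\mathcal N(L,m)$. After regularization, we can write

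$$F=F(0)+\sum_{i=1}^mu_i,\qquad u_i=\phi_i\Big(\sum_{l=1}^ma_{il}\Big),\qquad u_i(0)=0 .$$

Here each $\phi_i$ is an increasing homeomorphism. Each $a_{il}$ is a continuous nondecreasing function of $h_l^{L-2}$, or zero if that entry does not exist.

All the $u_i$ are nondecreasing, so

$$|u_i(p)-u_i(q)|\le F(p\vee q)-F(p\wedge q)\le3\|p-q\|+2\sigma .$$

Similarly $0\le u_i\le2+2\sigma\le3$. Thus each $u_i$ satisfies (1) with $G_i=\phi_i^{-1}$.

Note that any sum of shallow functions, for any of the indices $i$, has the form $\sum_l\psi_l(h^{L-2}_l)$ with nondecreasing $\psi_l$. It therefore belongs to $\mathcal N(L-1,m)$.

**Step 4: a square that suits all summands.** Call a square $Q$ of chain $j$ *bad for $i$* if $\operatorname{osc}_Qu_i\ge2\lambda_j$ and $u_i(Q)$ lies in no generation-$j$ interval that is linear or singular for $G_i$.

Along one chain, the intervals $u_i(Q)$ have disjoint interiors. So at most $3K^j$ of them have a multiple of $K^{-j}$ in their interior. This is a fraction at most $6/R$ of the $RK^j/2$ squares of the chain.

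Every other bad square has $u_i(Q)$ inside an exceptional interval. Let $\ell_j$ be the total length of the exceptional intervals of generation $j$ for $G_i$. There are at most $\ell_j/(2\lambda_j)$ such squares, which is a fraction $R\ell_j$ of the chain.

Choose $j$ uniformly from $\{1,\dots,n-1\}$, and then choose a square uniformly from chain $j$. By Lemma B.1, it is bad for $i$ with probability at most

$$\frac6R+\frac{6RK^6}{n-1}=\frac{12}R .$$

Since $12m<R$, some square $Q$ is bad for no $i$. Fix it, and write $r=r_j$ and $\lambda=\lambda_j$. Note that $\sigma\le\lambda$.

For each $i$, take the family $\mathcal V_i$ from Lemma B.3. If $\operatorname{osc}_Qu_i<2\lambda$, take $\mathcal V_i=\emptyset$ instead; the conclusion of the lemma then holds vacuously. We obtain at most $D$ sets

$$C_{i,v}=\{p\in Q:|u_i(p)-v(p)|\le2\lambda\},\qquad v\in\mathcal V_i .$$

**Step 5: making each set dense or absent.** Start from $Q$. Whenever one of the sets $C_{i,v}$ meets the current square but misses one of its marked subsquares, move to that subsquare. Each move reduces the number of sets that meet the current square, so there are at most $D$ moves.

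Let $S$ be the final square and $s$ its side. Then:

- $s\ge k^{-3D}r$, and hence $2\lambda\le s/k$;
- on $S$, the function $w^*$ is a constant plus a copy of one of $w_0,\dots,w_D$;
- each set $C_{i,v}$ that meets $S$ meets all of its $k^2$ cells.

Let $S'$ be the union of the cells that do not touch the boundary of $S$. We claim that each $u_i$ is within $8s/k$ of a shallow function $v_i$ on $S'$.

If $\operatorname{osc}_Su_i<2\lambda$, a constant will do. Otherwise some $C_{i,v}$ meets $S$, and so meets every cell. Given $p\in S'$, the lower-left and upper-right neighbors of its cell contain points $p^-\le p\le p^+$ of $C_{i,v}$, each within $2s/k$ of $p$. Hence

$$v(p)\le v(p^+)\le u_i(p^+)+2\lambda\le u_i(p)+6s/k+2\sigma+2\lambda\le u_i(p)+8s/k .$$

The point $p^-$ gives the matching lower bound, which proves the claim.

**Step 6: a shallower network.** Let $V=F(0)+\sum_iv_i$, and let $\pi$ be the coordinatewise projection onto $S'$. This projection moves points of $S$ by at most $s/k$. So on $S$,

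$$|f-V\circ\pi|\le3s/k+\sigma+8ms/k\le(8m+4)s/k .$$

Rescale $S$ to the unit square, subtract a constant, and divide the output by $s$. These operations and the projection $\pi$ can all be absorbed into the activations of $V$. By (2), we obtain a member of $\mathcal N(L-1,m)$ within $(8m+5)/k\le11m/k$ of $f_w$. This contradicts the choice of $w$. ∎

### B.4 Iteration

*Proof of Theorem 3.2.* A network of depth one has the form $a(x)+b(y)$. Its mixed difference over the corners of $[0,1/2]^2$ is zero. For $w=\delta\operatorname{dist}(\cdot,\partial[0,1]^2)$, the same mixed difference of $f_w$ is $\delta/2$. Hence $E_\delta(1,m)\ge\delta/8$.

Put $y_1=\log(13m/\delta)$ and $y_L=\exp(210m^2y_{L-1})$. We claim that $E_\delta(L,m)\ge e^{-y_L}$, which we have just checked for $L=1$. For the inductive step, apply Proposition B.4 with

$$k=\lceil12m\,e^{y_{L-1}}\rceil\le13m\,e^{y_{L-1}}\le e^{2y_{L-1}} .$$

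Then $11m/k<e^{-y_{L-1}}$ and $k^{105m^2}\le y_L$, as required.

The numbers $z_L=420m^2y_L$ satisfy $420m^2\le z_{L-1}\le e^{z_{L-1}/2}$. Therefore $z_L=420m^2e^{z_{L-1}/2}\le e^{z_{L-1}}$, and

$$E_\delta(L,m)\ge1/\exp^{(L)}(z_1).$$

It remains to find one function that works for all $L$ and $m$. For each pair, choose $w_{L,m}\in W_\delta$ whose target has distance at least $E_\delta(L,m)/2$ from $\mathcal N(L,m)$. Place a copy of it on the square

$$(2^{-L},2^{-m})+[0,2^{-L-m}]^2 .$$

These squares are disjoint, so the sum $w$ of the copies lies in $W_\delta$. Restricting a network $F\in\mathcal N(L,m)$ to the corresponding square and rescaling gives

$$\|f_w-F\|_\infty\ge2^{-L-m-1}/\exp^{(L)}(z_1).$$

On $[1,\infty)$ the exponential at least doubles distances. Consequently,

$$\exp^{(L)}(z_1+m+2)\ge e^{2^{L-1}(m+2)}\exp^{(L)}(z_1)\ge2^{L+m+1}\exp^{(L)}(z_1).$$

Since $z_1+m+2\le500m^2\log(13m/\delta)$, the theorem follows. ∎

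## C Proof of Corollary 3.3

*Proof of (a).* We may assume $D>0$. Also $D\le1$, as the constant network $1$ shows. Let $S'=[D/12,1-D/12]^2$.

If $|F-f_w|\le D/2$ on $S'$, then composing $F$ with the projection onto $S'$ gives a member of $\mathcal N(L,m)$ with error at most $3D/4$. This is impossible. So $|F(p)-f_w(p)|>D/2$ at some $p\in S'$.

Recall that $F$ is nondecreasing and $f_w$ is $3$-Lipschitz. According to the sign of the error at $p$, the error exceeds $D/4$ in absolute value throughout $p+[0,D/12]^2$ or throughout $p-[0,D/12]^2$. Integrating over this square gives the bound. ∎

*Proof of (b).* The members of $U$ at uniform distance zero from $\mathcal N(L,m)$ form a relatively closed set. By Baire's theorem, it suffices to show that this set has empty interior.

Any $f\in U$ can be perturbed slightly in $C^1$ so that it is affine near an interior point. Translate this point to the origin, and let $(b_1,\dots,b_d)$ be the positive gradient there.

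For small $\delta$, take $w$ from Theorem 3.2. By shrinking its support and mollifying, we may assume that $w$ is smooth and compactly supported in the open square, while $f_w$ remains at positive distance from $\mathcal N(L,m)$. For small $r$, add to $f$ the function

$$r\,w(b_1x_1/r,\ b_2x_2/r)\,\chi(x_3/r,\dots,x_d/r),$$

where $\chi$ is a fixed smooth cutoff with $\chi(0)=1$. The $C^1$ norm of this perturbation is $O(\delta)$. On a rectangle in the plane $x_3=\dots=x_d=0$, the result is a rescaling of $f_w$ plus a constant. It therefore has positive distance from $\mathcal N(L,m)$. ∎

## D Proof of Theorem 3.4

*Upper bound.* The function $f_w$ takes values in $[0,2]$. Each set $\{f_w\ge t\}$ has the form $\{y\ge\gamma_t(x)\}$ with $\gamma_t$ nonincreasing. So

$$\frac2m\sum_{i=1}^m1\big[\,y-\gamma_{2i/m}(x)\ge0\,\big]$$

lies in $\mathcal N(2,m)$ and has error at most $2/m$.

*Lower bound.* This is a counting argument in the tradition of Vitushkin. Divide the square into $M\times M$ cells. On each cell, place either zero or a copy of $\delta\operatorname{dist}(\cdot,\partial[0,1]^2)$. This gives $2^{M^2}$ targets, any two of which differ by $\delta/(2M)$ at some cell center.

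Suppose $E_\delta(2,m)<\varepsilon:=\delta/(13M)$. For each target, choose a network with error less than $\varepsilon$, and write it as

$$F=F(0)+\sum_iu_i,\qquad u_i=\phi_i(a_i(x)+b_i(y)),\qquad u_i(0)=0 .$$

Round each $u_i$ down to a multiple of $\varepsilon/m$. The sum of the rounded terms is within $3\varepsilon$ of the target. Since $6\varepsilon<\delta/(2M)$, its values at the cell centers determine the target.

We count the possibilities for these values. The order of the $M^2$ centers under $a_i(x)+b_i(y)$, including ties, is determined by the signs of at most $M^4$ linear forms in $2M$ real variables. So there are $M^{O(M)}$ possible orders for each $i$.

Since $\sum_i\max u_i\le3$, the rounded sum is $\varepsilon/m$ times a sum of at most $T=\lceil3m/\varepsilon\rceil$ indicator functions. On the centers, each is the indicator of a final segment of one of the $m$ orders. Given the orders, the number of such sums is at most

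$$\binom{mM^2+T}{T}\le\big(e(M+1)\big)^T,$$

where we used $T\ge mM$. As $T=O_\delta(mM)$, we conclude that $M^2\le C_\delta\,mM\log M$. This fails for $M=\lceil C'_\delta\,m\log m\rceil$ with $C_\delta'$ large enough. For that $M$ we must have $E_\delta(2,m)\ge\delta/(13M)$. ∎

## E Proof of Theorem 3.5

We combine three known devices across all scales at once: shifted grids, as in proofs of the KST; the cancellation of two opposite orders (Rosenbloom, 1997); and an index carried in the leading digits of a value (Hrubeš & Pudlák, 2018).

Let $P$ be a uniform grid of spacing at most $\varepsilon/(2d)$. By regularization, it suffices to approximate $f$ within $\varepsilon/2$ on $P$. Each activation then needs to be specified only on a finite set, from which it extends to a nondecreasing piecewise linear function.

Set

$$n=\lceil\log_2(2/\varepsilon)\rceil,\qquad k=(d+1)(n+1)+1,\qquad S=k^2 .$$

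Let $\Lambda$ be the least integer with $\Lambda\equiv1\pmod S$ and $\Lambda>(d+1)S/\alpha$.

**Step 1: shifted grids.** Call a point $p\in P$ *good* for a shift $s\in\{0,\dots,S-1\}$ if the following holds for all $0\le j\le n$. Each of the numbers $p_1,\dots,p_d,f(p)$ has distance at least $\Lambda^{-j}/(2S)$ from $s/S+\Lambda^{-j}\mathbb Z$.

Since $\Lambda^js/S\equiv s/S\pmod1$, a given number and a given $j$ exclude at most one shift. So each point is good for all but at most $k-1$ shifts.

Fix a shift. In Steps 1–3 we consider only points that are good for it. For $j\ge0$, define the *cell* and the *band* of $p$ by

$$c_j(p)=\big(\lfloor\Lambda^j(p_i-s/S)\rfloor\big)_{i\le d},\qquad b_j(p)=\lfloor\Lambda^j(f(p)-s/S)\rfloor,$$

and put $c_{-1}=0$. For $0\le j\le n$, the following two statements hold.

(i) *If $c_{j+1}(p)\le c_{j+1}(q)$, then $b_j(p)\le b_j(q)$.* Indeed, $f(p)-f(q)\le d\Lambda^{-j-1}<\Lambda^{-j}/S$, while the values of good points in different bands differ by at least $\Lambda^{-j}/S$.

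(ii) *If moreover $b_{j+1}(p)=b_{j+1}(q)$, then $c_j(p)=c_j(q)$.* Otherwise $q_i-p_i\ge\Lambda^{-j}/S$ for some $i$. This gives

$$f(q)-f(p)\ge\alpha\Lambda^{-j}/S-d\Lambda^{-j-1}>\Lambda^{-j-1},$$

which contradicts the equality of the bands.

Fix an injective numbering $\nu:\mathbb Z^d\to\mathbb Z$. For $0\le j<n$, consider the pairs

$$\pi_j^\pm=\big(b_{j+1},\ \pm\nu(c_j)\big),$$

ordered lexicographically. By (i) and (ii), for either sign,

$$c_{j+2}(p)\le c_{j+2}(q)\quad\Longrightarrow\quad\pi_j^\pm(p)\le\pi_j^\pm(q). \tag{3}$$

In particular, $\pi_j^\pm$ is a function of $c_{j+2}$.

**Step 2: layers one to three.** Fix $j$ and a sign. Let $z=\sum_iM^i(c_{j-1})_i$, where the integer $M$ is so large that $z$ determines $c_{j-1}$.

For each value of $z$, the cell $c_{j+2}$ takes at most $T=\Lambda^{3d}$ values. List them as $e_{z,1},\dots,e_{z,T}$ in nondecreasing order of $\pi_j^\pm$, with repetitions if needed.

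Layer one computes the $d$ numbers $M'z+(c_{j+2})_i$, where $M'$ exceeds the oscillation of every coordinate of $c_{j+2}$. For each $\tau\le T$, the quantity $2z+1[(c_{j+2})_i\ge(e_{z,\tau})_i]$ is a nondecreasing function of the $i$-th of these numbers.

Layer two adds these quantities over $i$, separately for each $\tau$. The quantity

$$\chi_\tau=2z+1[\,c_{j+2}\ge e_{z,\tau}\,]$$

is a nondecreasing function of the $\tau$-th sum.

Layer three computes $\sum_\tau2^\tau\chi_\tau$. Let $\tau^*$ be the largest $\tau$ with $c_{j+2}\ge e_{z,\tau}$. In lexicographic order, the pair $(z,\tau^*)$ is a nondecreasing function of this last sum.

The point's own cell appears in the list. So by (3), the cell $e_{z,\tau^*}$ has the same value of $\pi_j^\pm$ as the point. Hence there is a nondecreasing function $h_j^\pm$ of the layer-three neuron that orders good points exactly as the pair $(z,\pi_j^\pm)$ does, including ties.

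**Step 3: layers four and five.** Layer four computes $U^\pm=\sum_j\eta^jh_j^\pm$, with $\eta>0$ small enough that $U^\pm$ induces the lexicographic order of $(h_0^\pm,\dots,h_{n-1}^\pm)$.

For $j\ge1$, the pair $\pi^\pm_{j-1}$ determines $c_{j-1}$, and hence the index $z$ used by $h_j^\pm$. So $U^\pm$ also induces the lexicographic order of $(\pi_0^\pm,\dots,\pi_{n-1}^\pm)$. For small $\zeta>0$, the function

$$V^\pm=\sum_{j=0}^{n-1}\zeta^{2j}\big(b_{j+1}\pm\zeta\,\nu(c_j)\big)$$

induces the same order. It is therefore a nondecreasing function of $U^\pm$.

Layer five computes

$$V^++V^-=2\sum_{j=0}^{n-1}\zeta^{2j}b_{j+1},$$

in which the cell numbers have cancelled. This sum is a strictly increasing function of $b_n$. Thus $f_s=s/S+\Lambda^{-n}b_n$ is a nondecreasing function of the layer-five neuron. It satisfies

$$f-\Lambda^{-n}\le f_s\le f$$

at every point that is good for $s$. At other points, let $f_s$ denote whatever value the extended activations produce.

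**Step 4: layers six to eight.** Arrange the $S$ shifts in a $k\times k$ array. Let $F$ be the maximum over rows of the minimum of $f_s$ within the row.

At each point of $P$, fewer than $k$ shifts fail to be good. So every row contains a good shift, and some row contains only good shifts. It follows that $f-\Lambda^{-n}\le F\le f$ on $P$, and $\Lambda^{-n}\le\varepsilon/2$.

Let $t_1<t_2<\cdots$ be the finitely many values taken by the $f_s$ on $P$. The maximum of $k$ such values is a nondecreasing function of the sum of their images under $t_i\mapsto(k+1)^i$. The same holds for the minimum, with $t_i\mapsto-(k+1)^{-i}$. So layer six forms the sums for the rows, layer seven forms the sum for the maximum, and layer eight returns $F$.

No layer has more than $2Sn\max(d,T)$ neurons. Since $S$ and $\Lambda$ are $O_{d,\alpha}(n^2)$, the width is $O_{d,\alpha}(n^{6d+3})$. ∎
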